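# Variance of Consistent Reconstruction under Symmetric Norm Constraints in Noisy Under-Determined Case

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the worst-case order of the variance that must be paid when a consistent reconstruction from noisy under-determined samples is also required to have nearly the least peak value or ℓ₁ norm. Without this requirement, Hirabayashi found the minimum variance $J_0$ and the subspaces that attain it. No subspace meets the requirement in general, so we allow nonlinear reconstructions. We assume real signals, Gaussian noise, and $K$ orthonormal reconstruction functions. For every sampling operator, every symmetric norm of the coefficients, and $0<\delta\le1$, we construct a reconstruction whose norm is within a factor $1+\delta$ of the least one consistent with the linearly denoised samples. Its variance is at most $J_0+O(\lambda K/\delta^2)$, where $\lambda$ is the largest eigenvalue of the covariance of the minimum variance reconstruction. For the peak and ℓ₁ norms, $\delta\le1/4$, and every noise covariance on $N$ samples with $2\le N<K$, we give a sampling operator for which this order cannot be improved. We also show that the upper bound fails for a mixed norm with less symmetry.**

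## I. Introduction

A reconstructed signal is called consistent if measuring it again would return the given samples [1], [2]. In the under-determined case, the consistent signals form an affine subspace, and one of them has to be selected. A linear selection amounts to the choice of a subspace $L$ of the reconstruction space. Hirabayashi and Unser [3] based this choice on prior knowledge, and Dvorkind and Eldar [4] on a minimax criterion.

Hirabayashi [5] chose $L$ to minimize the variance caused by noise. His theorem shows that the orthogonal complement of the unobservable signals attains the minimum $J_0$ for every noise covariance. A related result for the Cramér–Rao bound is given in [6].

This choice selects the consistent signal of least energy. Often another norm matters as well. A converter limits the peak value, and sparse or low-rank signals call for a small ℓ₁ or nuclear norm. We ask how far the result of [5] can be improved to include such a requirement. Two obvious approaches fail. With $K$ reconstruction functions, every subspace $L$ may exceed the least peak value by a factor of order $\sqrt K$. Exact minimization of the peak value, on the other hand, may have arbitrarily large variance. We therefore ask for a norm within a factor $1+\delta$ of the least one.

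Stable selections of this kind are studied in approximation theory. Al'brecht [7] found the order in $\delta$ of their Lipschitz constants in $L^p$ spaces, with factors that depend on the dimension. For a symmetric norm, the standard construction by the Steiner point [8] gives the Euclidean Lipschitz constant $O(K/\delta)$, and hence the variance bound $O(K^2/\delta^2)J_0$. Stronger guarantees are known for special or random sampling operators [9], [10]. Linear inverses that minimize other norms are treated in [11].

In this paper, we construct a selection whose Jacobian has *Frobenius* norm $O(\sqrt K/\delta)$, for every sampling operator and every symmetric norm. With orthonormal reconstruction functions and Gaussian noise, this gives the variance bound

$$\Bigl(1+O\Bigl(\frac{K}{r\delta^2}\Bigr)\Bigr)J_0,$$

where $r$ is the effective rank of the covariance of the reconstruction in [5]. If $r$ is proportional to $K$, the loss is independent of the dimension. We show that this order is sharp for the peak and ℓ₁ norms. To our knowledge, the upper bound and the joint dependence of the lower bound on $K$ and $\delta$ are new.

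The construction averages the solutions of randomly perturbed convex programs. This device, and the integration by parts used to analyze it, are well known [12], [13]. A single perturbation of the objective is enough for the ℓ₁ norm. For general norms, we perturb the primal and dual variables alternately on all dyadic scales, and compare neighboring scales so that no logarithmic factor is lost.

Section II recalls the result of [5] and formulates the problem. Section III gives the construction. Section IV proves the lower bounds and treats an example with bandlimited signals. Section V summarizes the results and their limitations.

## II. Minimum Variance Consistent Sampling

Let $f$ belong to a real Hilbert space $H$, and let $A_s:H\to\mathbf R^N$ be a bounded sampling operator. We observe

$$y=A_sf+\varepsilon,$$

where $\varepsilon$ is Gaussian with zero mean and a known, possibly singular, covariance $Q$. The reconstruction space $V_r\subset H$ is spanned by orthonormal functions $\varphi_1,\dots,\varphi_K$. We identify it with $\mathbf R^K$ through the coefficients, and denote the Euclidean norm by $|\cdot|_2$. The restriction of $A_s$ to $V_r$ is an $N\times K$ matrix $A$.

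As in [5], we assume that $A$ and $A_s$ have the same range. Let $V_0$ be the null space of $A$, and let $V_1$ be its orthogonal complement in $V_r$. The orthogonal projections of $V_r$ onto them are $P_0$ and $P_1$. The signals in $V_r$ consistent with $f$ form a coset $g+V_0$ with a unique $g\in V_1$. The variance of a reconstruction $\tilde f$ is $E|\tilde f-E\tilde f|_2^2$.

*Proposition 1:* [5] Consider the linear reconstructions whose average is, for every $f$, the consistent signal in a fixed complement $L$ of $V_0$. The minimum $J_0$ of the variance over these reconstructions and over $L$ is attained with $L=V_1$. The optimal reconstruction has the form

$$\tilde f_0=g+e,$$

where $e\in V_1$ is a linear function of $\varepsilon$.

Let $\Sigma$ be the covariance of $e$, and let $\lambda$ be its largest eigenvalue. Then $J_0=\operatorname{tr}\Sigma$, and we call $r=J_0/\lambda$ the effective rank. If $A$ has rank $N$, then $\tilde f_0=A^\dagger y$.

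We now introduce a second norm $\|\cdot\|$ on $\mathbf R^K$, and put

$$\nu(g)=\min\{\|x\|:x\in g+V_0\}.$$

The norm is called *symmetric* in either of the following cases.

(a) It is invariant under permutations and sign changes of the entries. We then put $d=K$, and call the absolute values of the entries the *moduli*.

(b) The space $\mathbf R^K$ consists of $d\times d'$ matrices with $d\le d'$, and the norm is invariant under left and right multiplication by orthogonal matrices. The moduli are then the $d$ singular values.

We write $|x|_p$ for the $\ell_p$ norm of the moduli. In case (a), $|x|_\infty$ is called the peak norm.

A reconstruction $\tilde f\in V_r$, given by any measurable function of $y$ with finite variance, is *$\delta$-admissible* if there is a constant $b$ such that, for every $f$,

$$E\tilde f\in g+V_0,\qquad \|E\tilde f\|\le(1+\delta)\nu(g)+b. \tag{1}$$

Let $J(\delta)$ be the infimum, over all such reconstructions, of the supremum of the variance over $f$. Eq. (1) is deliberately weak, which strengthens the lower bounds. Our construction satisfies a norm bound for every realization of the noise.

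A subspace $L$ cannot achieve Eq. (1) in general, by a standard trace argument. Let $K=2N$ and $A=[I,U]/\sqrt2$, where $U$ is orthogonal with entries $\pm1/\sqrt N$. The projection $\Pi$ onto any complement $L$ along $V_0$ satisfies $\Pi P_1=\Pi$. Since the entries of $2P_1-I$ are $0$ or $\pm1/\sqrt N$,

$$N=\operatorname{tr}\Pi(2P_1-I)\le N^{-1/2}\sum_{i,j}|\Pi_{ij}|.$$

Hence the operator norm of $\Pi$ is at least $\sqrt N/2$, for both the peak and ℓ₁ norms.

## III. Norm-Constrained Consistent Sampling

We replace the subspace $L$ by the range of a nonlinear map $R$. Its Jacobian is denoted by $DR$, and the Frobenius norm by $\|\cdot\|_F$.

*Theorem 1:* For every symmetric norm, every subspace $V_0\subset\mathbf R^K$, and $0<\delta\le1$, there is a Lipschitz map $R:\mathbf R^K\to\mathbf R^K$ such that

$$R(g)\in g+V_0,\qquad \|R(g)\|\le(1+\delta)\nu(g) \tag{2}$$

for all $g$, and

$$\|DR(g)\|_F\le C\sqrt K/\delta \tag{3}$$

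for almost all $g$. Here $C$ is an absolute constant, and one can take $C=10^6$.

*Theorem 2:* In the setting of Section II, with a symmetric norm and $0<\delta\le1$, the reconstruction $\tilde f=R(\tilde f_0)$ is $\delta$-admissible. For every $f$, its variance is at most

$$J_0+\frac{C^2\lambda K}{\delta^2}=\Bigl(1+\frac{C^2K}{r\delta^2}\Bigr)J_0. \tag{4}$$

*Proof of Theorem 2:* By Eq. (2), we have the orthogonal decomposition $\tilde f=\tilde f_0+P_0R(\tilde f_0)$. Hence $E\tilde f\in g+V_0$ and

$$\|E\tilde f\|\le(1+\delta)E\nu(g+e)\le(1+\delta)\nu(g)+2E\|e\|.$$

The variance is $J_0$ plus that of $P_0R(g+e)$. If $e$ is replaced by a Gaussian vector with covariance $\Sigma+tI$, $t>0$, the Gaussian Poincaré inequality and Eq. (3) bound the latter variance by $(\lambda+t)C^2K/\delta^2$. Let $t\to0$. ∎

Like the subspace $V_1$ in [5], the map $R$ does not depend on $Q$. For the matrix $[I,U]/\sqrt2$ above and white noise, we have $r=K/2$. Thus $R$ lowers the worst norm ratio from at least $\sqrt N/2$ to $1+\delta$, while the variance grows by a factor independent of $N$.

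To prove Theorem 1, we prepare some facts on symmetric norms. The norms $|\cdot|_1$ and $|\cdot|_\infty$ are dual to each other, and

$$|x|_2^2\le|x|_1|x|_\infty,\qquad |x|_2\le\sqrt d\,|x|_\infty. \tag{5}$$

Let $\|\cdot\|_*$ be the dual norm of $\|\cdot\|$. By von Neumann's theorem [14], a norm of type (b) and its dual are obtained by applying a norm of type (a) and its dual to the moduli. It therefore suffices to check the following facts for vectors.

For $1\le n\le d$, let $\mathbf 1_n$ have $n$ moduli equal to one and the others zero. Put $p(n)=\|\mathbf 1_n\|$ and $q(n)=\|\mathbf 1_n\|_*$. Averaging over permutations and signs gives $p(n)q(n)=n$. Both functions are nondecreasing, and hence

$$p(n)\le2p(n'),\quad q(n)\le2q(n')\qquad(n/2\le n'\le n). \tag{6}$$

The set $D_n=\{x:|x|_\infty\le1,\ |x|_1\le n\}$ is the convex hull of the elements of the form $\mathbf 1_n$. Therefore

$$\|x\|\le p(n),\quad \|x\|_*\le q(n)\qquad(x\in D_n). \tag{7}$$

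Finally, averaging $\langle x,z\rangle^2$ over the signed permutations of $x$ gives

$$|x|_2|z|_2\le\sqrt d\,\|x\|\,\|z\|_*. \tag{8}$$

The first lemma supplies the random perturbations. The density used in case (a) is the classical minimizer of Fisher information on an interval.

*Lemma 1:* There is a Lipschitz probability density $\rho$ on $\mathbf R^K$, vanishing for $|u|_\infty\ge1$, whose score $s=-\nabla\rho/\rho$ satisfies

$$E\langle s(u),\theta\rangle^2\le\Gamma|\theta|_2^2\qquad(\theta\in\mathbf R^K)$$

with $\Gamma\le320K/d$. In case (a), one can take $\Gamma=\pi^2$.

*Proof:* In case (a), take $\rho(u)=\prod_k\cos^2(\pi u_k/2)$ on the cube. The entries $\pi\tan(\pi u_k/2)$ of $s$ are independent, with zero mean and variance $\pi^2$.

In case (b), let $G$ have independent centered Gaussian entries of variance $t^2=1/(64d')$. The standard bound $E|G|_\infty\le t(\sqrt d+\sqrt{d'})\le1/4$ [15] shows that $|G|_\infty\le1/2$ with probability at least $1/2$. Put

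$$\chi(u)=\min\{1,\max\{0,2-2|u|_\infty\}\}.$$

Then $|\nabla\chi|_2\le2$ and $E\chi(G)^2\ge1/2$. Let $\rho$ be the density of $G$ multiplied by $\chi^2/E\chi(G)^2$. Since $s=u/t^2-2\nabla\chi/\chi$, we can take $\Gamma=2(2/t^2+32)\le320d'$. ∎

We use two consequences. First, integration by parts gives

$$E[F(u)s(u)]=E\nabla F(u) \tag{9}$$

for Lipschitz $F$. Second, any random vector $a$ with $|a|_2\le M$ satisfies

$$\|E[s(u)a^T]\|_F\le\sqrt\Gamma\,M. \tag{10}$$

Indeed, by the Cauchy–Schwarz inequality, the squared length of the $k$th column is at most $\Gamma Ea_k^2$.

These formulas already settle the ℓ₁ norm of type (a). Put $\tau=\delta/(2+\delta)$, and let $F(g,u)$ be the minimum of $|x|_1+\tau\langle u,x\rangle$ over $x\in g+V_0$. The average minimizer is $R(g)=E[Fs(u)]/\tau$, and it satisfies Eq. (2). Since $|\nabla_gF|_\infty\le1+\tau$, Eq. (10) gives

$$\|DR\|_F\le2\pi(1+\delta)\sqrt K/\delta.$$

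For the peak norm, the same argument gives only $O(K/\delta)$, because $\nabla_gF$ may be concentrated on a few entries. The next lemma separates the concentrated part of a vector at a given scale. It is a shifted form of the ℓ₁–ℓ∞ decomposition of interpolation theory.

For $|u|_\infty\le1$, define

$$C_n(u)=\{\eta:|\eta-u|_\infty\le2,\ |\eta|_1\le3n\},\qquad h_n(x,u)=\max_{\eta\in C_n(u)}\langle\eta,x\rangle.$$

Note that $D_n\subset C_n(u)\subset3D_n$.

*Lemma 2:* Suppose that $\langle\eta,x\rangle\le M$ for all $\eta\in D_n$. For each $|u|_\infty\le1$, there is a vector $a$ such that

$$|a|_1\le3M,\qquad|x-a|_\infty\le M/n,$$

and $h_n(x,u')\le h_n(x,u)+\langle a,u'-u\rangle$ for all $|u'|_\infty\le1$.

*Proof:* The set $C_n(u)$ is the intersection of two balls that contain $0$ in their interiors. Its support function is thus the infimal convolution of theirs, and the infimum is attained [16, Cor. 16.4.1]:

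$$h_n(x,u)=\min_a\{\langle u,a\rangle+2|a|_1+3n|x-a|_\infty\}.$$

A minimizer satisfies $|a|_1+3n|x-a|_\infty\le h_n(x,u)\le3M$. Inserting the same $a$ in the formula for $u'$ gives the last inequality. ∎

*Proof of Theorem 1:* We may assume that $V_0\ne\mathbf R^K$. We first treat signals for which $\nu(g)$ is of order one, and remove this restriction at the end.

*Step 1: The perturbed program.* Put $n_0=n_1=d$ and $n_{j+1}=\lceil n_j/2\rceil$ for $j\ge1$. Let $m\ge1$ be the first index with $n_m=1$. Then $n_j\le4d\,2^{-j}$ for $0\le j\le m$. We abbreviate $p(n_j),q(n_j),C_{n_j},h_{n_j}$ to $p_j,q_j,C_j,h_j$, and put

$$\delta_j=\frac{2^{-j/4}\delta}{100},\qquad\beta_j=\frac{\delta_j}{p_j},\qquad\gamma_j=\frac{\delta_j}{q_j}.$$

Since $\sum_{j\ge0}2^{-j/4}<6.3$, the number $\Delta=3\sum_j\delta_j$ is at most $\delta/5$.

Let $u=(u_0,\dots,u_m)$ and $v=(v_1,\dots,v_m)$ consist of vectors in the unit ball of $|\cdot|_\infty$. Given $x,\xi_1,\dots,\xi_m$, write $x_0=x_1=x$ and $x_{j+1}=x_j-\xi_j$ for $1\le j\le m$. Define

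$$F(g,u,v)=\min\Bigl\{\gamma_0\langle u_0,x\rangle+\sum_{j=1}^m\gamma_jh_j(x_j,u_j)+\|x_{m+1}\|\Bigr\}, \tag{11}$$

where the minimum is over $x\in g+V_0$ and $\xi_j\in\beta_jC_j(v_j)$.

The objective is the maximum of $\sum_{j=0}^{m+1}\langle\eta_j,x_j\rangle$ subject to

$$\eta_0=\gamma_0u_0,\qquad\eta_j\in\gamma_jC_j(u_j)\ \ (1\le j\le m),\qquad\|\eta_{m+1}\|_*\le1. \tag{12}$$

By Eq. (7), the variables with index at most $m$ satisfy

$$\|\xi_j\|\le3\delta_j,\quad|\xi_j|_\infty\le\frac1{p_j},\quad\|\eta_j\|_*\le3\delta_j,\quad|\eta_j|_\infty\le\frac{3\delta_j}{q_j}. \tag{13}$$

As $h_j\ge0$, the objective is at least $(1-\Delta)\|x\|-\Delta$, so the minimum exists. Taking all $\xi_j=0$ shows that $F\le(1+\Delta)\nu(g)$. Hence every minimizer satisfies

$$\|x\|\le\frac{(1+\Delta)\nu(g)+\Delta}{1-\Delta}. \tag{14}$$

If $\nu(g)\ge1/2$, the right side is at most $(1+\delta)\nu(g)$. In Steps 2 to 4 we assume that $\nu(g)<3$. Eqs. (13) and (14) then give $\|x_j\|\le5$ for all $j$.

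To obtain the dual program, put $\zeta=\sum_{i=0}^{m+1}\eta_i$ and $z_j=\sum_{i>j}\eta_i$ for $1\le j\le m$. Then $\|\zeta\|_*\le2$, $\|z_j\|_*\le2$, and

$$\sum_{j=0}^{m+1}\langle\eta_j,x_j\rangle=\langle\zeta,x\rangle-\sum_{j=1}^m\langle z_j,\xi_j\rangle.$$

The set in Eq. (12) is compact and convex. The minimax theorem therefore yields

$$F(g,u,v)=\max\Bigl\{\langle\zeta,g\rangle-\sum_{j=1}^m\beta_jh_j(z_j,v_j)\Bigr\}, \tag{15}$$

where the maximum is subject to Eq. (12) and $\zeta\perp V_0$.

*Step 2: Gradients.* Fix a minimizer in Eq. (11) and a maximizer in Eq. (15). Put $a_0=x$ and $b_0=\zeta$. For $1\le j\le m$, apply Lemma 2 to $(x_j,u_j)$ with $M=5q_j$, and to $(z_j,v_j)$ with $M=2p_j$. These values are allowed by Eq. (7). We obtain $a_j$ and $b_j$ with

$$|a_j|_1\le15q_j,\quad|x_j-a_j|_\infty\le\frac5{p_j},\quad|b_j|_1\le6p_j,\quad|z_j-b_j|_\infty\le\frac2{q_j}. \tag{16}$$

The constraints in Eq. (11) do not involve $u$, and those in Eq. (15) do not involve $(g,v)$. Keeping the optimizers fixed, Lemma 2 gives

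$$F(g,u',v)\le F(g,u,v)+\sum_{j=0}^m\gamma_j\langle a_j,u_j'-u_j\rangle,$$

$$F(g',u,v')\ge F(g,u,v)+\langle b_0,g'-g\rangle-\sum_{j=1}^m\beta_j\langle b_j,v_j'-v_j\rangle.$$

All $a_j$ and $b_j$ are uniformly bounded, so $F$ is Lipschitz. At interior points where the respective gradients exist,

$$\nabla_{u_j}F=\gamma_ja_j,\qquad\nabla_{v_j}F=-\beta_jb_j,\qquad\nabla_gF=b_0. \tag{17}$$

In particular, $a_j$ and $b_j$ agree almost everywhere with measurable functions.

*Step 3: Neighboring scales.* We claim that, for $0\le j<m$,

$$|a_j-a_{j+1}|_2\le\frac{22\sqrt{n_j}}{p_j},\qquad|b_j-b_{j+1}|_2\le\frac{10\sqrt{n_j}}{q_j}. \tag{18}$$

For $j=0$, we have $a_0-a_1=x_1-a_1$ and $b_0-b_1=\eta_0+\eta_1+(z_1-b_1)$. Their $|\cdot|_\infty$ norms are at most $5/p_0$ and $3/q_0$, so the second inequality in Eq. (5) applies. For $j\ge1$, write

$$a_j-a_{j+1}=(a_j-x_j)+\xi_j+(x_{j+1}-a_{j+1}),$$

$$b_j-b_{j+1}=(b_j-z_j)+\eta_{j+1}+(z_{j+1}-b_{j+1}).$$

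By Eqs. (6), (13), and (16), their $|\cdot|_\infty$ norms are at most $16/p_j$ and $8/q_j$. By Eq. (16), their $|\cdot|_1$ norms are at most $30q_j=30n_j/p_j$ and $12p_j=12n_j/q_j$. The first inequality in Eq. (5) now proves the claim. Since $n_m=1$, we also have

$$|a_m|_2\le|a_m|_1\le15/p_m. \tag{19}$$

*Step 4: Averaging.* Let all $u_j$ and $v_j$ be independent with density $\rho$. For each fixed $g$, the function $F$ is differentiable at almost every $(u,v)$. By Eqs. (9) and (17), the average minimizer is

$$S(g)=Ea_0=E[F\,s(u_0)]/\gamma_0.$$

By convexity, $S(g)\in g+V_0$, and $\|S(g)\|\le(1+\delta)\nu(g)$ if $\nu(g)\ge1/2$. The last expression shows that $S$ is Lipschitz.

For almost every $g$, the full gradient of $F$ exists for almost every $(u,v)$. Fix such a $g$, and define the matrices

$$X_{j,k}=E[s(u_j)b_k^T]/\gamma_j\qquad(0\le j,k\le m). \tag{20}$$

Dominated convergence gives $DS(g)=X_{0,0}$. For $k\ge1$, we apply Eq. (9) first in $v_k$ and then in $u_j$, and obtain a second expression:

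$$X_{j,k}=-\frac{E[F\,s(u_j)s(v_k)^T]}{\gamma_j\beta_k}=-\frac{E[a_j\,s(v_k)^T]}{\beta_k}. \tag{21}$$

We pass from $X_{0,0}$ to $X_{m,m}$ through $X_{0,1},X_{1,1},X_{1,2},X_{2,2},\dots$. When the second index changes, Eqs. (10), (18), and (20) give

$$\|X_{j,j}-X_{j,j+1}\|_F\le\frac{10\sqrt{\Gamma n_j}}{q_j\gamma_j}=\frac{10\sqrt{\Gamma n_j}}{\delta_j}.$$

When the first index changes, we use Eq. (21) instead of Eq. (20). Since $p_{j+1}\le p_j$,

$$\|X_{j,j+1}-X_{j+1,j+1}\|_F\le\frac{22\sqrt{\Gamma n_j}}{p_j\beta_{j+1}}\le\frac{27\sqrt{\Gamma n_j}}{\delta_j}.$$

Finally, Eqs. (19) and (21) give $\|X_{m,m}\|_F\le15\sqrt\Gamma/\delta_m$. The quantities $p_j$ and $q_j$, which carry all the dependence on the norm, have canceled. Summing the estimates,

$$\|DS\|_F\le37\sqrt\Gamma\sum_{j=0}^m\frac{\sqrt{n_j}}{\delta_j}\le\frac{7400\sqrt{\Gamma d}}{\delta}\sum_{j\ge0}2^{-j/4}\le\frac{9\cdot10^5\sqrt K}{\delta}. \tag{22}$$

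*Step 5: Signals of all sizes.* Put $S_t(g)=tS(g/t)$. For $t=2^i$, $i\in\mathbf Z$, and $t\le\nu(g)\le2t$, define

$$R(g)=(1-\theta)S_t(g)+\theta S_{2t}(g),\qquad\theta=\nu(g)/t-1.$$

Put $R=0$ on $V_0$. Here $S$ is evaluated only where $1/2\le\nu\le2$. Hence Eq. (2) holds, and $R$ is continuous everywhere and locally Lipschitz outside $V_0$. Almost everywhere,

$$DR=(1-\theta)DS_t+\theta DS_{2t}+t^{-1}(S_{2t}-S_t)(\nabla\nu)^T.$$

We have $\|S_{2t}(g)-S_t(g)\|\le8t$ and $\|\nabla\nu\|_*\le1$. By Eq. (8), the last term has Frobenius norm at most $8\sqrt d$. Together with Eq. (22), this proves Eq. (3). A segment either lies in $V_0$ or meets it in at most one point, so $R$ is globally Lipschitz. ∎

## IV. Lower Bounds on the Variance

In this section, we show how far Eq. (4) can be improved. All examples have $\operatorname{rank}A=N$, and we use only signals $f=x\in V_r$. We need the following form of the Cramér–Rao inequality. Write $\varepsilon=Q^{1/2}\omega$ with a standard Gaussian vector $\omega$.

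*Lemma 3:* Let $\tilde f$ have finite variance, and let its average $\mu(x)$ lie in $x+V_0$ for every $x$. Put $M(x)=E[\tilde f\omega^T]$. If $Ac=Q^{1/2}h$, then the derivative of $\mu$ at $x$ in the direction $c$ is $M(x)h$. The variance at $x$ is at least

$$J_0+\|P_0M(x)\|_F^2.$$

*Proof:* Replacing $x$ by $x+tc$ shifts $\omega$ by $th$. Hence

$$\mu(x+tc)=E\bigl[\tilde f\exp(t\langle h,\omega\rangle-t^2|h|_2^2/2)\bigr],$$

where the expectation is taken at $x$. Differentiation gives the first claim. Since $A$ has rank $N$, every $h$ occurs, and $P_1\mu(x)=P_1x$ implies $P_1M(x)=A^\dagger Q^{1/2}$. By Bessel's inequality, the variance is at least $\|M(x)\|_F^2=J_0+\|P_0M(x)\|_F^2$. ∎

*Theorem 3:* Let $\|\cdot\|$ be the peak or ℓ₁ norm on $\mathbf R^K$. Let $2\le N<K$ and $0<\delta\le1/4$. For every $N\times N$ covariance $Q\ne0$, there is a sampling matrix $A$ with orthonormal rows such that

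$$J(\delta)\ge J_0+\frac{\lambda(K-2)}{192\,\delta^2}. \tag{23}$$

For such a matrix, $J_0=\operatorname{tr}Q$ and $\lambda$ is the largest eigenvalue of $Q$.

*Proof:* Put $k=K-2$. For the peak norm, take

$$\kappa=2\delta,\quad w=(\kappa,-\kappa,1,\dots,1),\quad x^\pm=(1,1,\pm1,\dots,\pm1).$$

For the ℓ₁ norm, take

$$\kappa=4\delta,\quad w=(1,-1,\kappa/k,\dots,\kappa/k),\quad x^+=e_1,\quad x^-=e_2,$$

where $e_i$ are the unit vectors. Let $W$ be any $(K-N-1)$-dimensional space of vectors whose first two entries vanish and whose entries sum to zero. Put $V_0=\operatorname{span}\{w\}\oplus W$ and $c=x^+-x^-$. In both cases, $\|x^\pm\|=1$, $w\perp W$, $c\notin V_0$, and

$$\|x^\pm+\theta w+w'\|\ge1+\kappa|\theta|\qquad(\theta\in\mathbf R,\ w'\in W). \tag{24}$$

For the peak norm, Eq. (24) is read from the first two entries. For the ℓ₁ norm, the first two entries sum to $1$, and the others sum to $\kappa\theta$.

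Choose $A$ with orthonormal rows spanning $V_1$, rotated so that $Ac$ is an eigenvector of $Q$ for $\lambda$. Then $Ac=Q^{1/2}h$ with $h=Ac/\sqrt\lambda$, and $|h|_2^2=|P_1c|_2^2/\lambda$.

Let $\tilde f$ be $\delta$-admissible, and write $\mu(tx^\pm)/t=x^\pm+\theta_\pm w+w'_\pm$. Eqs. (1) and (24) give $|\theta_\pm|\le\delta/\kappa+o(1)$ as $t\to\infty$. Therefore

$$\frac{\langle\mu(tx^+)-\mu(tx^-),w\rangle}{t|w|_2}\ge B-o(1),\qquad B=\frac{\langle c,w\rangle-(2\delta/\kappa)|w|_2^2}{|w|_2}.$$

By Lemma 3 and the mean value theorem, some $x$ between $tx^-$ and $tx^+$ satisfies $\langle M(x)h,w\rangle/|w|_2\ge B-o(1)$. Since $w\in V_0$ and $B>0$ (see below), Lemma 3 yields

$$J(\delta)\ge J_0+B^2/|h|_2^2. \tag{25}$$

For the peak norm, $2\kappa^2\le k/2$, and hence

$$B=\frac{k-2\kappa^2}{\sqrt{k+2\kappa^2}}\ge\sqrt{k/6},\qquad|P_1c|_2^2\le|c-2w|_2^2=32\delta^2.$$

For the ℓ₁ norm, $|w|_2^2\le3$, and hence

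$$B=\frac{2-|w|_2^2/2}{|w|_2}\ge\frac1{\sqrt{12}},\qquad|P_1c|_2^2\le|c-w|_2^2=\frac{16\delta^2}k.$$

In both cases, Eq. (25) gives Eq. (23). ∎

Theorems 2 and 3 show that, for these two norms and this range of parameters, the largest value of $J(\delta)-J_0$ over sampling matrices with orthonormal rows is of order $\lambda K/\delta^2$. This holds for every $Q$, including the rank-one covariance used in the simulation of [5]. An exact minimum norm reconstruction is $\delta$-admissible for every $\delta$. Its variance is therefore unbounded over such matrices, already for $N=2$ and $K=3$.

One may ask whether Theorem 2 needs the full symmetry of the norm. The following norm is invariant under sign changes and under a transitive group of permutations, but its cost is larger by a factor of order at least $\sqrt K$.

*Theorem 4:* Let $K=(n+1)^2$ with $n\ge250$, and let $0<\delta\le1/4$. On arrays $(x_{ij})_{i,j=0}^n$, consider the norm $\|x\|=\max_i\sum_j|x_{ij}|$. There is a sampling matrix with $N=K-n$ orthonormal rows such that, for $Q=\sigma^2I$ with $\sigma>0$,

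$$J(\delta)\ge J_0+\frac{\sigma^2n^3}{8\cdot10^6\,\delta^2}.$$

*Proof:* Put $\kappa=1000\delta\le n$. Let $V_0$ be spanned by the orthogonal arrays

$$w_i=e_{i0}+(\kappa/n)e_{0i}\qquad(1\le i\le n),$$

where $e_{ij}$ are the unit arrays. They have a common squared length $\alpha\in[1,2]$. For $u\in[-1,1]^n$, the signal $x(u)=e_{00}+\sum_iu_ie_{i0}$ has norm one.

Given a $\delta$-admissible reconstruction, choose $t>0$ with $b/t\le\delta$, and write

$$\mu(tx(u))/t=x(u)+\sum_i\theta_i(u)w_i.$$

The functions $\theta_i$ are smooth because $Q$ is nonsingular. This array has norm at most $1+2\delta$. Its row $0$ gives $n^{-1}\sum_i|\theta_i|\le2\delta/\kappa$, and its row $i$ gives $|\theta_i|\le3$. Hence $n^{-1}\sum_i\theta_i^2\le0.006$.

Let $u$ have the density of Lemma 1 in case (a), in dimension $n$. By Eq. (9) and the Cauchy–Schwarz inequality,

$$\Bigl|\frac1n\sum_iE\frac{\partial\theta_i}{\partial u_i}\Bigr|\le\pi\sqrt{0.006}<\frac14.$$

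Put $h_i=Ae_{i0}/\sigma$, so that $|h_i|_2\le|e_{i0}-w_i|_2/\sigma=\kappa/(n\sigma)$. Differentiating $\langle\mu(tx(u)),w_i\rangle/t=u_i+\alpha\theta_i(u)$ gives

$$\langle Mh_i,w_i\rangle=1+\alpha\,\partial\theta_i/\partial u_i,\qquad M=M(tx(u)).$$

For some $u$, the mean of these $n$ numbers is thus at least $1/2$, and the sum of their squares is at least $n/4$. At this point,

$$\|P_0M\|_F^2=\sum_i\frac{|M^Tw_i|_2^2}{\alpha}\ge\frac12\cdot\frac n4\cdot\frac{n^2\sigma^2}{\kappa^2}.$$

Lemma 3 completes the proof. ∎

We finally show that the factor $\delta^{-2}$ also occurs for point samples of bandlimited signals, the setting of the simulation in [5]. It occurs with white noise, and with only one sample fewer than the number of reconstruction functions.

Let $H$ consist of the square-integrable functions bandlimited to $(-\pi,\pi)$, and let

$$\varphi_k(t)=\frac{\sin\pi(t-k)}{\pi(t-k)}\qquad(k=1,\dots,K).$$

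The peak norm is then the largest absolute value of the reconstructed signal on the Nyquist grid. Let $0<\delta\le1/4$, $K\ge1/\delta$, and $Q=\sigma^2I$ with $\sigma>0$. Put $\alpha_1=\alpha_2=2\delta$, and $\alpha_k=1$ for $k\ge3$. As sample points, take the $N=K-1$ zeros $t_n\in(n,n+1)$ of $\sum_k\alpha_k/(t-k)$. Thus $A_{nk}=\varphi_k(t_n)$.

Let $\Lambda=\operatorname{diag}(\alpha_k)$. Partial fractions show that $A\Lambda A^T$ is diagonal. Since $t_n$ is within $1/2$ of $n$ or $n+1$, its $n$th diagonal entry is at least $(4/\pi^2)\min\{\alpha_n,\alpha_{n+1}\}$. Hence $A$ has rank $N$. Comparing $A^\dagger$ with the right inverse $\Lambda A^T(A\Lambda A^T)^{-1}$, and using $\alpha_k\le1$, we obtain

$$J_0\le\sigma^2\sum_n\frac1{(A\Lambda A^T)_{nn}}\le\frac{\pi^2\sigma^2}4\Bigl(K+\frac1\delta\Bigr)\le5\sigma^2K.$$

The space $V_0$ is spanned by $((-1)^k\alpha_k)_k$. Up to sign changes, this is the vector $w$ used for the peak norm in Theorem 3. We make the same sign changes in $x^\pm$. Each column of $A$ has squared length at most $2+2\sum_{j\ge1}(\pi j)^{-2}<3$. The vector $c-2w$ has two nonzero entries, each of modulus $4\delta$, so $|Ac|_2^2\le192\delta^2$. Eq. (25), with $h=Ac/\sigma$, now gives

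$$J(\delta)\ge J_0+\frac{\sigma^2(K-2)}{1152\,\delta^2}\ge\Bigl(1+\frac1{12000\,\delta^2}\Bigr)J_0.$$

## V. Conclusion

We have examined how far minimum variance consistent reconstruction can be improved to control a second norm. For Gaussian noise and orthonormal reconstruction functions, every symmetric norm can be brought within a factor $1+\delta$ of its least consistent value, at an additional variance $O(\lambda K/\delta^2)$. The same nonlinear map works for all noise covariances. For the peak and ℓ₁ norms, this order is optimal in the worst case over sampling operators and signals. For a mixed norm, the factor $K$ can grow to order $K^{3/2}$ or more. The constants have not been optimized, and we have not studied the cost of computing the average that defines the map.
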